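# An approximation dichotomy for the asymmetric generalized traveling salesman path problem with forbidden arcs

Claude

*Autonomous unpublished manuscript*

**Abstract**

The generalized traveling salesman path problem asks for a cheapest Hamiltonian $s$-$t$ path that contains a set of required edges. We study it in directed metrics in which the arcs of a set $F$ are forbidden or carry arbitrary surcharges. Suppose that no edge is required and that we are given a bound $\beta$ on the number of vertices of a transitive tournament in $F$. We design a deterministic $O(\beta)$-approximation algorithm whose running time is $f(\beta)$ times a fixed polynomial. We also prove that the ratio is optimal up to a constant factor unless P=NP. With any number of required edges, we obtain the ratio $O(r)$ for every fixed $r$, provided that $F$ contains no $K_{r,r}$ directed from one side to the other. Assuming P$\ne$NP, these results classify all classes of digraphs $F$ closed under taking subdigraphs. Without required edges, a constant ratio is achievable exactly when the class omits some transitive tournament. With required edges, it is achievable exactly when the class omits some one-way $K_{r,r}$.

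*Keywords:* Asymmetric TSP, Generalized traveling salesman path problem, Forbidden arcs, Approximation algorithm, Hardness of approximation

## 1. Introduction

The approximability of the traveling salesman problem (TSP) depends on the triangle inequality. Without it, no constant ratio is possible unless P=NP [12]. For symmetric metrics, Christofides [4] and Serdyukov [13] obtained the ratio $3/2$, which Karlin, Klein and Oveis Gharan [10] later improved. Zenklusen [18] obtained $3/2$ for paths with given endpoints.

For directed metrics, the first constant ratio is due to Svensson, Tarnawski and Végh [15]; see [16, 17] for improvements. A reduction of Feige and Singh [6] transfers these results to paths.

Sun, Gutin, Li, Shi and Zhang [14] introduced the generalized traveling salesman path problem (GTSPP), in which the path has to contain a given edge set $E'$. They fixed $x_e=1$ for $e\in E'$ in the Held-Karp relaxation and obtained the ratio $\frac{1+\sqrt5}{2}$ for symmetric metrics. They left open the gap to the unconstrained problem. For the closely related rural postman problem, required edges are now known to increase the ratio by at most an arbitrary $\epsilon>0$ [11].

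This raises a broader question: which prescriptions on individual edges are compatible with a constant ratio? The algorithm of [14] can keep its required edges because every other edge is available as a shortcut. Once constraints $x_e=0$ are admitted too, this argument fails, and even feasibility becomes a Hamiltonicity problem.

Several partial answers are known for symmetric costs. Zhou, Li and Guo [21], Bampis, Escoffier and Xefteris [2], and Zhao, Sheng and Xiao [20] gave constant ratios when a bounded number of vertices account for all violations of the triangle inequality. Zhao et al. [19] gave an $O(k)$-approximation, in polynomial time for fixed $k$, for the biased TSP on $k$ metric groups. On the unweighted side, Fomin et al. [7] proved that undirected Hamiltonicity is fixed-parameter tractable in the independence number.

In this paper, we start from a directed metric and let the arcs of a set $F$ be forbidden or arbitrarily more expensive. Every vertex must be visited exactly once. We prove the following results.

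- If $E'=\emptyset$ and we are given a bound $\beta$ on the size of transitive tournaments in $F$, then an $O(\beta)$-approximation can be computed in time $f(\beta)$ times a fixed polynomial (Theorem 12).
- For an absolute constant $\gamma>0$ and every fixed $\beta\ge3$, the ratio $\gamma\beta$ is not achievable on these instances unless P=NP (Theorem 16).
- If $E'$ is arbitrary and we are given $r$ such that $F$ has no one-way $K_{r,r}$, then an $O(r)$-approximation can be computed in time $f(r)$ times a fixed polynomial (Theorem 14).
- For classes of digraphs $F$ closed under taking subdigraphs, the two conditions are also necessary for a constant ratio unless P=NP (Theorem 17).

For example, the ratio is constant if at most a constant number of arcs are forbidden out of each vertex, or if $F$ is planar, whatever the required edges are.

The first result also decides Hamiltonicity of digraphs in fixed-parameter time, given a bound on the size of induced acyclic subdigraphs. For symmetric digraphs this parameter is the independence number. In that case the algorithm of [7] is faster and needs no promised bound.

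Some of our ingredients have earlier sources. Compressing an optimal tour to a short pattern and then filling in metric groups is the approach of [19]. Cliques found by Ramsey's theorem serve as junctions in [7]. Our Lemma 8 is inspired by the Gallai-Milgram theorem [8] and by the fact that an independent set disjoint from a maximum one can be matched into it [3]. The main new step routes all remaining vertices through at most $\beta$ cliques, so that each clique is entered as often as it is left. This balance makes the ratio linear.

Section 2 contains the definitions and tools. Section 3 presents and analyzes the algorithm, and Section 4 extends it to required edges. Section 5 proves the lower bounds and the dichotomy, and Section 6 concludes.

## 2. Preliminaries

A *directed metric* on an $n$-element set $V$ is a function $d:V\times V\to\mathbb Q_{\ge0}$ with $d(u,u)=0$ and $d(u,w)\le d(u,v)+d(v,w)$. An *arc* is an ordered pair of distinct vertices. We write $[a]=\{1,\dots,a\}$.

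**Definition 1.** *An instance of the asymmetric GTSPP consists of a directed metric $d$, arc costs $c\ge d$ with values in $\mathbb Q\cup\{\infty\}$, distinct vertices $s,t$, and a set $E'$ of undirected edges. A feasible solution is a Hamiltonian $s$-$t$ path of finite cost that traverses every edge of $E'$ in one of its two directions. The least cost of a feasible solution is denoted by $OPT$.*

*An arc is regular if $c=d$ on it, and exceptional otherwise. The set of exceptional arcs is $F$. An arc of infinite cost is forbidden.*

Every nonnegative cost matrix fits this model: take for $d$ the shortest-path distances, capped at a large number. To require an arc, we require its edge and forbid the opposite arc. The problem of [14], after the deletion of unneeded vertices performed there, is the case of symmetric $d$ and $F=\emptyset$.

Since $c\ge d$, replacing a subpath by a regular arc between its ends never increases the cost. We call this a *shortcut*.

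**Definition 2.** *A vertex set is acyclic if the regular arcs inside it contain no directed cycle, including cycles of length two. It is a clique if all arcs inside it are regular. A one-way $K_{r,r}$ consists of two disjoint sets of $r$ vertices and all arcs from the first to the second.*

A set is acyclic exactly when it can be ordered so that all forward arcs are exceptional. Thus the acyclic sets are the vertex sets of the transitive tournaments contained in $F$. Throughout, $\beta\ge1$ is a given integer such that every acyclic set has at most $\beta$ vertices.

**Theorem 3.** [6, 15] *There are an absolute constant $\rho$ and deterministic polynomial-time $\rho$-approximation algorithms for the shortest Hamiltonian cycle and the shortest Hamiltonian $s$-$t$ path in a directed metric.*

Our algorithm is built around two structures.

**Definition 4.** *An $a\times M$ grid consists of distinct vertices $z_{j,m}$, for $j\in[a]$ and $m\in[M]$, such that every row $K_j=\{z_{j,m}:m\in[M]\}$ is a clique and every column $\{z_{j,m}:j\in[a]\}$ is acyclic.*

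**Lemma 5.** *Let $a\le\beta$ and $M\ge2\beta$. Among any $M^{(4\beta)^\beta}$ pairwise disjoint acyclic sets of size $a$, there are $M$ that form the columns of a grid.*

*Proof.* Fix a linear order on $V$. Give a pair $u<v$ color 1 if $(u,v)\in F$, color 2 if only $(v,u)\in F$, and color 3 otherwise. A monochromatic set of color 1 or 2 is acyclic, and one of color 3 is a clique. For $k\ge2\beta$, the multinomial bound on Ramsey numbers [9] gives
$$R(\beta+1,\beta+1,k)\le\frac{(2\beta+k-1)!}{\beta!\,\beta!\,(k-1)!}\le(2k)^{2\beta}\le k^{4\beta}.$$
Hence any $k^{4\beta}$ vertices contain a clique of size $k$.

Number the vertices of each given set from $1$ to $a$. Apply the bound to the first vertices, and keep the sets whose first vertex lies in the clique. Repeat with the second vertices, and so on. After $a$ steps, $M^{(4\beta)^{\beta-a}}\ge M$ sets remain. □

**Definition 6.** *Consider an $a\times M$ grid, a set $X\supseteq\{s,t\}$ disjoint from it, and an integer $q$. A skeleton is an $s$-$t$ path of finite cost with at most $q$ vertices that contains $X$ and, for each $j\in[a]$, an arc with both ends in $K_j$. We fix one such arc $(p_j,p'_j)$ and call it the slot of $K_j$.*

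## 3. Algorithm and analysis

In this section $E'=\emptyset$. One might try to compute a good path for $d$ and then repair its exceptional arcs. However, some exceptional arcs may be unavoidable, and their costs are unrelated to $d$. We therefore split the work. A skeleton, computed exactly, contains all exceptional arcs of our solution. The other vertices are added along regular arcs, in $O(\beta)$ sweeps of a metric tour.

Fix a linear order $v_1<\dots<v_n$ of $V$, and let
$$T=d(v_n,v_1)+\sum_{i=1}^{n-1}d(v_i,v_{i+1})$$
be its *cyclic length*. By the triangle inequality, every regular arc costs at most $T$. So does every path of regular arcs whose vertices are increasing.

### 3.1. Approximation algorithm for a given order

For $a=\beta,\beta-1,\dots,1$, define
$$x_a=2+\sum_{b=a+1}^{\beta}bN_b,\qquad q_a=(2\beta+1)(x_a+4\beta),$$
$$M_a=q_a+4\beta^3,\qquad N_a=M_a^{(4\beta)^\beta}.$$
These numbers depend only on $\beta$. In each round, the algorithm holds an $a\times M_a$ grid, a set $X$ with $|X|\le x_a$, and a skeleton $Q$ for $q=q_a$.

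Let $U$ be the set of vertices that lie neither on $Q$ nor in the grid. A column is *free* if it is disjoint from $Q$. There are at least $4\beta^3$ free columns. For $u\in U$ and distinct $i,j\in[a]$, a free column $m$ *supports*

- the pair $(u,j)$ if the arc $(u,z_{j,m})$ is regular;
- the pair $(j,u)$ if the arc $(z_{j,m},u)$ is regular;
- the pair $(i,j)$ if the arc $(z_{i,m},z_{j,m})$ is regular.

The *auxiliary digraph* $D$ has node set $U\cup[a]$. Its arcs are the regular arcs $(u,u')$ inside $U$ with $u<u'$, all pairs supported by at least $2\beta$ free columns, and a loop at each $j\in[a]$. A *cycle cover* of $D$ is a permutation $\sigma$ of its nodes such that every $(y,\sigma(y))$ is an arc or a loop of $D$.

The algorithm maintains families $\mathcal I_1,\dots,\mathcal I_\beta$, where $\mathcal I_a$ consists of acyclic sets of size $a$. All these sets are pairwise disjoint and avoid $s$ and $t$. The family $\mathcal I_a$ is *full* if it has $N_a$ members.

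**Algorithm 1**

**Input:** An instance with $E'=\emptyset$, the bound $\beta$, and a linear order on $V$.

**Output:** A feasible path, or the answer that none exists.

1. Start with all families empty.
2. While no family is full, take a vertex other than $s,t$ that lies in no member of any family, and add it as a singleton to $\mathcal I_1$. If there is no such vertex, solve the instance by enumeration and stop.
3. Let $a$ be the largest index for which $\mathcal I_a$ is full. Let $X$ consist of $s$, $t$ and the vertices of all members of $\mathcal I_{a+1},\dots,\mathcal I_\beta$.
4. Extract an $a\times M_a$ grid from $\mathcal I_a$ by Lemma 5.
5. Compute a cheapest skeleton $Q$. If none exists, report infeasibility and stop.
6. If $D$ has a cycle cover, output the path constructed in Lemma 9 and stop.
7. Otherwise, obtain from Lemma 8 an acyclic set of size $a+1$ disjoint from $X$. Empty $\mathcal I_1,\dots,\mathcal I_a$, add this set to $\mathcal I_{a+1}$, and return to Step 2.

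The next three lemmas justify Steps 5, 7 and 6.

**Lemma 7.** *If the instance is feasible, there is a skeleton of cost at most $OPT$. A cheapest skeleton can be found, or shown not to exist, in time $2^{O(q_a)}$ times a polynomial in the input size.*

*Proof.* Let $P^*$ be an optimal path. Scan it from $s$ and divide its vertices into consecutive *windows*. A window ends as soon as it reaches a vertex of $X$ or contains two vertices of a row that is not yet served. In the second case that row becomes *served*.

There are at most $|X|+a$ windows. A row that is never served has at most one vertex in each window. Since $M_a>|X|+a$, every row is served.

For each row, shortcut the subpath between the two vertices that served it. These subpaths are pairwise disjoint and avoid $X$. The new arcs are regular because rows are cliques. We take them as the slots.

Mark the vertices of $X$ and the ends of the slots. Apply further shortcuts inside the maximal runs of unmarked vertices for as long as possible. In a resulting run $u_1,\dots,u_k$, no arc $(u_i,u_j)$ with $j\ge i+2$ is regular. Therefore $\{u_1,u_3,u_5,\dots\}$ is acyclic, which gives $k\le2\beta$. The path now has at most $(2\beta+1)(|X|+2a)\le q_a$ vertices, and its cost is at most $OPT$.

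For the computation we use color coding [1]. One can construct $2^{O(q_a)}\log n$ colorings $V\to[q_a]$ such that every set of at most $q_a$ vertices receives distinct colors in one of them. For each coloring, dynamic programming finds a cheapest skeleton with distinct colors. A state records the last vertex, the colors used, the vertices of $X$ visited, and the rows that already contain an arc of the path. There are $2^{O(q_a)}n$ states. □

**Lemma 8.** *If $D$ has no cycle cover, then an acyclic set of size $a+1$ disjoint from $X$ can be found in polynomial time.*

*Proof.* By Hall's theorem, a bipartite matching algorithm finds a node set $Y$ with $|N^+(Y)|<|Y|$, where $N^+(Y)$ is the set of heads of arcs and loops of $D$ with tail in $Y$. Put
$$R=Y\cap[a],\qquad S=Y\setminus N^+(Y),\qquad Z=[a]\setminus N^+(Y).$$
The loops give $R\subseteq N^+(Y)$. Hence $S\subseteq U$ and $R\cap Z=\emptyset$. The set $N^+(Y)$ contains both $(Y\cap U)\setminus S$ and $[a]\setminus Z$, so
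$$|Y|>|N^+(Y)|\ge\bigl(|Y|-|R|-|S|\bigr)+\bigl(a-|Z|\bigr).$$
That is,
$$|R|+|S|+|Z|>a.\tag{1}$$

By definition, $D$ has no arc from $R\cup S$ to $S\cup Z$. In particular, no regular arc inside $S$ is increasing. Thus $S$ is acyclic and $|S|\le\beta$.

The set $(R\times S)\cup(R\times Z)\cup(S\times Z)$ has at most $2\beta^2$ pairs. None of them is an arc of $D$, so each is supported by fewer than $2\beta$ free columns. As there are at least $4\beta^3$ free columns, some free column $m$ supports none of these pairs.

Let $R_m=\{z_{j,m}:j\in R\}$ and $Z_m=\{z_{j,m}:j\in Z\}$. Each set in the sequence $Z_m,S,R_m$ is acyclic, and no regular arc goes from a later set to an earlier one. Their union is therefore acyclic. It avoids $Q$, and hence $X$. By (1) it has a subset of size $a+1$. □

**Lemma 9.** *From a cycle cover of $D$ one can construct in polynomial time a feasible path of cost at most $c(Q)+7aT$.*

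*Proof.* The arcs of $D$ inside $U$ are increasing, so every cycle of the cover meets $[a]$. Discard the loops and cut the other cycles at their nodes in $[a]$. This gives at most $a$ sequences
$$i,u_1,\dots,u_k,j\qquad(i,j\in[a],\ k\ge0,\ u_1<\dots<u_k),$$
whose inner vertices partition $U$. Each node of $[a]$ either begins one sequence and ends one, or does neither.

We turn each sequence into a path of regular arcs, called a *link*. If $k=0$, the link is $z_{i,m},z_{j,m}$ for a column $m$ supporting $(i,j)$. If $k\ge1$, it is
$$z_{i,m},u_1,\dots,u_k,z_{j,m'},$$
where $m$ supports $(i,u_1)$ and $m'$ supports $(u_k,j)$. We make at most $2\beta$ choices, each among at least $2\beta$ free columns, so all chosen columns can be distinct. The links are then disjoint from one another and from $Q$.

Delete the $a$ slots from $Q$, leaving $a+1$ subpaths. Form a multidigraph on $\{s,t\}\cup[a]$ with one arc for each of these subpaths and one for each link. Here an end in $K_j$ is represented by the node $j$. The arcs coming from $Q$ form an $s$-$t$ path through all nodes. The links enter each node as often as they leave it. Hence there is an Euler trail from $s$ to $t$.

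List the subpaths and links in the order of this trail. The trail passes each node $j\in[a]$ once or twice. At each passage, one piece ends in $K_j$ and the next begins at another vertex of $K_j$. At the first passage, join the two pieces through all vertices of $K_j$ that lie on no piece, in increasing order. At a second passage, join them by a single arc. All these arcs are regular. The result is a Hamiltonian $s$-$t$ path.

Each link consists of at most two regular arcs and an increasing regular path, so it costs at most $3T$. For the same reason, the first passage through a row costs at most $3T$. The second costs at most $T$. The total is at most $c(Q)+3aT+4aT$. □

### 3.2. Analysis of approximation ratio

From now on, $f$ denotes a suitable computable function, and $\mathrm{poly}$ denotes a polynomial in the input size whose degree is an absolute constant.

**Theorem 10.** *Let $E'=\emptyset$, and let every acyclic set have at most $\beta$ vertices. Given an order of cyclic length $T$, Algorithm 1 runs in time $f(\beta)\cdot\mathrm{poly}$. It either correctly reports infeasibility or returns a feasible path of cost at most $OPT+7\beta T$.*

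*Proof.* Step 7 produces an acyclic set of size $a+1$, so it is reached only if $a<\beta$. The new set avoids $X$, and the lower families are emptied. Hence all members of the families remain pairwise disjoint. By the choice of $a$, no set is ever added to a full family. It follows that $|X|\le x_a$ in Step 3.

Every insertion increases the vector $(|\mathcal I_\beta|,\dots,|\mathcal I_1|)$ lexicographically. There are thus at most $\prod_a(N_a+1)$ insertions.

The enumeration in Step 2 is used only when $n\le2+\sum_a aN_a$. Step 4 is an exhaustive search on a number of vertices bounded in terms of $\beta$. Lemmas 7, 8 and 9 bound the time of the other steps.

By Lemma 7, a report of infeasibility in Step 5 is correct, and $c(Q)\le OPT$ on feasible instances. Lemma 9 gives the cost bound. □

This already settles the closed version with $E'=\emptyset$. Take the order of a $\rho$-approximate Hamiltonian cycle for $d$, fix $s$, and try every last vertex $t$. The best resulting cycle has ratio at most $1+7\rho\beta$.

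For paths, $d(t,s)$ may be much larger than $OPT$, and then no order has small cyclic length. We handle this by applying Algorithm 1 to intervals of the order.

**Lemma 11.** *Let $\pi=v_1,\dots,v_n$ and $P$ be Hamiltonian paths in a directed metric $d$. Then $\pi$ can be divided into consecutive intervals $B_1,\dots,B_k$ such that $P$ visits all of $B_1$, then all of $B_2$, and so on, and*
$$\sum_{l=1}^kT(B_l)\le2d(\pi)+d(P).$$
*Here $T(B)$ is the cyclic length of $B$ in the order of $\pi$.*

*Proof.* Call $h\in\{0,\dots,n\}$ a *breakpoint* if the first $h$ vertices of $P$ form the set $\{v_1,\dots,v_h\}$. Divide $\pi$ at all breakpoints. Let $B=\{v_i,\dots,v_j\}$ be a resulting interval, and let $\pi_B$ and $P_B$ be the subpaths of $\pi$ and $P$ on $B$.

Consider the vertices reachable from $v_j$ along arcs of $\pi_B\cup P_B$. This set is closed under the arcs of $\pi_B$, so it equals $\{v_h,\dots,v_j\}$ for some $h$. It is also closed under the arcs of $P_B$, so it is a final segment of $P_B$. Thus $h-1$ is a breakpoint, and $h=i$.

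Consequently $\pi_B\cup P_B$ contains a simple path from $v_j$ to $v_i$, which gives $d(v_j,v_i)\le d(\pi_B)+d(P_B)$. So $T(B)\le2d(\pi_B)+d(P_B)$, and we sum over the intervals. □

**Theorem 12.** *Suppose that $E'=\emptyset$ and that we are given $\beta$ such that $F$ contains no transitive tournament on $\beta+1$ vertices. In deterministic time $f(\beta)\cdot\mathrm{poly}$, one can decide feasibility and, for a feasible instance, find a solution of cost at most*
$$\bigl(1+7(2\rho+1)\beta\bigr)\,OPT.$$

*Proof.* Use Theorem 3 to compute a Hamiltonian $s$-$t$ path $\pi$ for $d$. Since $d\le c$, we have $d(\pi)\le\rho\,OPT$.

For every interval $B$ of $\pi$ and every ordered pair of distinct vertices in $B$, run Algorithm 1 on the instance induced by $B$, with this pair as endpoints. A one-vertex interval has a trivial path. Then find the cheapest $s$-$t$ path obtained by dividing $\pi$ into intervals, choosing one computed path for each, and joining these paths in order by single arcs. This is a dynamic program whose state is the covered prefix of $\pi$ and the last vertex. Any result of finite cost is feasible.

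Suppose that an optimal path $P^*$ exists, and apply Lemma 11 to $\pi$ and $P^*$. Keep the arcs of $P^*$ between intervals. Replace its subpath in each interval by the computed path with the same endpoints. By Theorem 10, this candidate costs at most
$$c(P^*)+7\beta\sum_lT(B_l)\le OPT+7\beta(2\rho+1)\,OPT.\qquad\square$$

## 4. Required edges

We now allow any set $E'$ and assume that $F$ has no one-way $K_{r,r}$. Put $\beta=2r-1$.

As observed in [14], feasibility forces $E'$ to form disjoint paths in which $s$ and $t$ have degree at most one. We call the components of $(V,E')$, including single vertices, *tasks*. If $s$ and $t$ lie in the same task, the problem is trivial. Otherwise a solution is an order of the tasks together with a direction for each.

Give every task a *preferred direction*. For the tasks of $s$ and $t$ it is the forced one. For any other task it is a direction of smaller cost. Let $c(A)$ be the cost of task $A$ in this direction, and let $A^-$ and $A^+$ be its first and last vertices. If some $c(A)$ is infinite, the instance is infeasible.

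For distinct tasks define
$$d'(A,B)=d(A^+,B^-)+c(B),\qquad c'(A,B)=c(A^+,B^-)+c(B).$$
Since $d(B^-,B^+)\le c(B)$, the function $d'$ is a directed metric. In the contracted instance $(d',c')$, acyclic sets have at most $\beta$ elements. Indeed, in a transitive tournament of exceptional arcs on $2r$ tasks, the arcs from the first $r$ tasks to the last $r$ would give a one-way $K_{r,r}$ in $F$.

Imposing the preferred direction on all tasks may destroy feasibility. We therefore let the skeleton choose directions. Consider a grid and a set $X$ of tasks as in Section 3, and let the first and last tasks have prescribed directions. A *flexible skeleton* is a path of finite cost with the following properties:

- it consists of at most $q_a$ whole tasks, each in either direction;
- it begins and ends as prescribed and contains all tasks of $X$;
- for each row $K_j$, it contains two consecutive tasks of $K_j$, both in their preferred directions.

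The arc between the latter two tasks is the slot of $K_j$.

**Lemma 13.** *Let $P^*$ be a feasible path with the prescribed first and last tasks. Then there is a flexible skeleton of cost at most $3c(P^*)$.*

*Proof.* Divide the sequence of tasks of $P^*$ into windows as in Lemma 7, but serve a row only when a window contains $4r$ of its tasks. A row that is never served has at most
$$(4r-1)(|X|+a)=(2\beta+1)(|X|+a)<M_a$$
tasks. Hence every row is served.

Divide the $4r$ tasks that serve a row into four consecutive groups of $r$. Direct the first and fourth groups as in $P^*$, and give the second and third their preferred directions. Since $F$ has no one-way $K_{r,r}$, a regular arc leads from the end of some task $A_1$ in the first group to the beginning of some $A_2$ in the second. Likewise, a regular arc leads from some $A_3$ in the third group to some $A_4$ in the fourth. The arc from $A_2$ to $A_3$ is regular because the row is a clique. Replace the part of $P^*$ between $A_1$ and $A_4$ by these three arcs and the tasks $A_2,A_3$.

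Charge each of the three arcs to the subpath of $P^*$ between its ends. If $A_2$ or $A_3$ has been reversed, its traversal in $P^*$ is charged twice in this way. It is charged once more for the traversal in the preferred direction, which is no more expensive. Everything else is charged at most once. As the windows are disjoint, the cost after all replacements is at most $3c(P^*)$.

Mark the tasks of $X$ and the four chosen tasks of each row. Shortcut over whole tasks inside the runs of unmarked tasks, keeping their directions. If a run has more than $2\beta$ tasks, take $2r$ of its odd-numbered tasks. There is a regular arc from the end of one of the first $r$ to the beginning of one of the last $r$, and it gives another shortcut. Thus we finish with at most $(2\beta+1)(|X|+4a)\le q_a$ tasks. □

**Theorem 14.** *Let $E'$ be arbitrary, and suppose that we are given $r$ such that $F$ contains no one-way $K_{r,r}$. In deterministic time $f(r)\cdot\mathrm{poly}$, one can decide feasibility and, for a feasible instance, find a solution of cost at most*
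$$3\bigl(1+7(2\rho+1)(2r-1)\bigr)\,OPT.$$

*Proof.* Run Algorithm 1 on the contracted instance, with two changes. The enumeration in Step 2 also ranges over directions. Step 5 computes a cheapest flexible skeleton, for which the dynamic program of Lemma 7 additionally records the direction of the last task.

Lemma 8 uses only the set of tasks on $Q$. Lemma 9 alters $Q$ only at the slots, whose tasks have their preferred directions. Both lemmas therefore remain valid, and the costs $c'$ pay for traversing the added tasks. So for any set $B$ of tasks with prescribed directed first and last tasks, we obtain a path of cost at most three times the optimum for these data plus $7\beta T(B)$. Here $T(B)$ is measured in $d'$.

Now proceed as in Theorem 12. Compute $\pi$ in the metric $d'$, and for every interval try all first and last tasks and their directions. The dynamic program joins the resulting paths by arcs of the original instance.

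Let $P^*$ be optimal, and let $P'$ list the tasks in the order of $P^*$. The charging argument of Lemma 13, applied to all tasks, gives $d'(P')\le3\,OPT$. Hence $d'(\pi)\le3\rho\,OPT$. Lemma 11, applied to $\pi$ and $P'$, gives intervals of total cyclic length at most $3(2\rho+1)OPT$. Replacing the subpaths of $P^*$ in these intervals gives a candidate of cost at most $3\,OPT+21\beta(2\rho+1)\,OPT$. □

## 5. Tightness of the approximation ratio

We use the following result of Feige [5]. Consider formulas in which every clause has three literals on distinct variables and every variable occurs exactly five times. For some constant $\eta>0$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least an $\eta$ fraction of the clauses. We call the latter formulas *far*.

Given such a formula with $m$ clauses, put $w=3m$. Index the occurrences of each variable $x$ by $k\in\mathbb Z_5$. We construct a digraph $H$ on $4w$ vertices in three layers.

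1. The first layer has an *entry* $e_{x,k}$ for each occurrence.
2. The second layer has a *pair* $g_{x,k},h_{x,k}$ for each occurrence, joined by arcs in both directions. We add the arcs $(e_{x,k},g_{x,k})$ and $(e_{x,k+1},h_{x,k})$.
3. The third layer has three *exits* for each clause, one main and two spare. For each occurrence $(x,k)$ in the clause, both vertices of its pair have arcs to both spare exits. The main exit receives an arc from $h_{x,k}$ if the occurrence is positive, and from $g_{x,k}$ if it is negative.

A *path cover* of a digraph is a partition of its vertices into directed paths.

**Lemma 15.** *If the formula is satisfiable, $H$ has a path cover consisting of $w$ paths from entries to exits. If the formula is far, every path cover has at least $(1+\eta/180)w$ paths.*

*Proof.* Take a satisfying assignment. For a true variable use the paths $e_{x,k},g_{x,k},h_{x,k}$. For a false variable use the paths $e_{x,k+1},h_{x,k},g_{x,k}$. In each clause, extend the path of one true literal to the main exit, and extend the other two paths to the spare exits.

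Conversely, consider a cover with $w+b$ paths. Every path has at most four vertices. Call a path *complete* if it has exactly four; it then consists of an entry, a pair and an exit. The sum of $4-|V(P)|$ over the paths $P$ is $4b$. Thus at most $4b$ paths are incomplete, and they contain at most $12b$ vertices.

Call a variable *intact* if its five pairs lie on complete paths. If pair $k$ of an intact variable is entered at $h_{x,k}$, it uses $e_{x,k+1}$. Then pair $k+1$ must be entered at $h_{x,k+1}$. Hence the five pairs are either all entered at their $g$-vertices or all at their $h$-vertices. Set the variable true in the first case and false in the second. Set the other variables arbitrarily.

A clause is satisfied whenever its variables are intact and its main exit lies on a complete path. Each vertex on an incomplete path spoils this condition for at most five clauses. So at most $60b$ clauses are violated. For a far formula this gives $b\ge\eta m/60=\eta w/180$. □

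**Theorem 16.** *Assume P$\ne$NP. There is a constant $\gamma>0$ such that the following hold, even for feasible instances in which $E'=\emptyset$, $d$ takes only the values $0$ and $1$, all exceptional arcs are forbidden, and $F$ has no directed cycle.*

*(a) For every fixed $\beta\ge3$, no polynomial-time algorithm has ratio $\gamma\beta$ on the instances in which $F$ contains no transitive tournament on $\beta+1$ vertices.*

*(b) Without a bound on $\beta$, no polynomial-time algorithm has ratio $n^{1-\epsilon}$ for any fixed $\epsilon>0$.*

*Proof.* Take $L$ copies of $H$ in a row. Join the exits of each copy to the entries of the next by a directed perfect matching, and call the result $H_L$.

For a satisfiable formula, $H_L$ has a cover by $w$ paths from the first layer to the last. For a far formula, consider a cover by $p$ paths. Deleting the matching arcs leaves at most $p+(L-1)w$ paths, which cover the individual copies. Lemma 15 gives $p+(L-1)w\ge L(1+\eta/180)w$, that is,
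$$p\ge w+\frac{\eta Lw}{180}.\tag{2}$$

Add $s$ and $t$ as isolated vertices. Set $d(u,v)=0$ if $v$ is reachable from $u$, and $d(u,v)=1$ otherwise. This is a directed metric. Forbid every arc $(u,v)$ with $d(u,v)=0$ that is not an arc of $H_L$, and put $c=d$ on all other arcs.

Every forbidden arc goes from one of the $3L$ layers to a strictly later one. Hence $F$ has no directed cycle, and its transitive tournaments have at most $3L$ vertices. The instance is feasible, since we may visit the layers in reverse order.

For a satisfiable formula, joining the $w$ paths by arcs of cost one gives $OPT\le w+1\le2w$. On the other hand, deleting the arcs of cost one from a feasible path of cost $p+1$ leaves $s$, $t$ and a cover of $H_L$ by $p$ paths. For a far formula, (2) therefore gives $OPT>\eta Lw/180$. An algorithm with ratio $\eta L/360$ would distinguish the two cases.

For (a), take $L=\lfloor\beta/3\rfloor\ge\beta/5$ and $\gamma=\eta/1800$. For (b), take $L=w^k$ with a fixed integer $k\ge1/\epsilon$. Then $n=4w^{k+1}+2$, and $\eta L/360\ge n^{1-\epsilon}$ for all large $w$. □

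In these instances every two vertices are joined by a regular arc in at least one direction. Thus the parameter $\beta$ cannot be replaced by the ordinary independence number of the digraph of regular arcs.

**Theorem 17.** *Assume P$\ne$NP. Let $\mathcal F$ be a class of digraphs closed under isomorphism and under taking subdigraphs. Consider the asymmetric GTSPP on instances with $(V,F)\in\mathcal F$.*

*(a) For $E'=\emptyset$, there is a polynomial-time algorithm with constant ratio if and only if $\mathcal F$ omits some transitive tournament. Otherwise the ratio $n^{1-\epsilon}$ is not achievable for any $\epsilon>0$.*

*(b) For arbitrary $E'$, there is a polynomial-time algorithm with constant ratio if and only if $\mathcal F$ omits some one-way $K_{r,r}$. Otherwise deciding feasibility is NP-hard.*

*Proof.* Theorems 12 and 14 supply the algorithms. If $\mathcal F$ contains every transitive tournament, it contains every digraph without directed cycles, and Theorem 16(b) applies.

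Suppose that $\mathcal F$ contains every one-way $K_{r,r}$. Let $\Gamma$ be a digraph with distinct vertices $s_0,t_0$. For each vertex $v$ of $\Gamma$, create two vertices $v^-,v^+$ and require the edge between them. Let $d$ be one on all arcs. Forbid $(u^+,v^-)$ whenever $u=v$ or $(u,v)$ is not an arc of $\Gamma$, and put $c=d$ elsewhere. Then $(V,F)$ is a subdigraph of a one-way complete bipartite digraph, so it belongs to $\mathcal F$.

A feasible path from $s_0^-$ to $t_0^+$ traverses each required edge from $v^-$ to $v^+$. Its remaining arcs correspond to arcs of $\Gamma$. Such a path exists exactly when $\Gamma$ has a Hamiltonian $s_0$-$t_0$ path, which is NP-hard to decide. □

## 6. Conclusion

Assuming P$\ne$NP, we have determined the subdigraph-closed classes of exceptional arcs for which the asymmetric traveling salesman path problem has a constant ratio, both with and without required edges. Without required edges, the best ratio is $\Theta(\beta)$ when transitive tournaments of exceptional arcs have at most $\beta$ vertices.

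Our function $f$ grows very fast, and the algorithm does not improve the known ratios when $F=\emptyset$. We have not shown that the ratio $O(r)$ in Theorem 14 is optimal. In particular, when every vertex is incident with at most $\Delta$ exceptional arcs, we obtain $O(\Delta)$, and we do not know whether $O(\log\Delta)$ is possible for directed metrics.
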